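# Pseudo-Influence Measures Imitation Error in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based active learning values a task by how far a self-generated trajectory would move the model. The existing guarantee for agents controls how well this displacement is estimated. It leaves open whether displacement reflects anything the agent still has to learn. We prove that it does when the model is a posterior mean. For every log-concave prior and every family of log-concave likelihoods, three quantities agree up to universal constants: the clipped squared displacement caused by a pseudo-label, the clipped information in a true annotation, and the squared Hellinger error of imitation. For a language-model head, the constants are independent of dimension, horizon, vocabulary, feature norms and environment. It follows that pseudo-influence bounds the pass@1 gap to the expert, can be estimated from two posterior checkpoints, and accounts for diversity when applied to batches. Greedy acquisition of $T$ trajectories gives worst-task error $\widetilde O(d/T)$ for a head with $d$ parameters.

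## 1 Introduction

Expert trajectories are expensive, while an agent's own rollouts are comparatively cheap. *Active Agentic Learning* (Anonymous, 2027) therefore proposes to roll out the agent on each candidate task, treat the rollout as a label, and annotate the tasks whose pseudo-labels would move the language-model (LM) head the most. That paper bounds the error of an efficient estimator of this *pseudo-influence*. It also notes that the bound does not concern downstream utility.

The missing step is the premise of all model-change criteria: **a task that would not move the model has little to teach it.** In Gaussian linear regression this follows from a direct calculation. For agents it is much less clear. One trajectory can confine the parameters to a very thin region without moving their mean. Moreover, the posterior is no longer Gaussian after the first round of annotation.

We prove the premise for a Bayesian form of pseudo-influence. Our contributions are as follows.

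- **A dimension-free equivalence.** For all log-concave priors and likelihoods, pseudo-influence, clipped information gain and imitation error agree up to universal constants (Theorem 3.2). No smoothness, bounded-logit or large-sample assumption is made.
- **Downstream guarantees.** Pseudo-influence controls the gap to the expert under every verifier. It is comparable to a submodular score that needs no gradients or retraining. Maximizing it drives down the error on all tasks in the pool (Corollaries 3.3 and 3.4, Theorem 3.5).
- **The scope of the principle.** Examples show that the equivalence fails for gradient norms, for loss minimizers, and without either log-concavity assumption (Secs. 2 and 4).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Why Displacement Need Not Measure Value

**(1) Sharp decisions.** Let $\theta\sim N(0,1)$, and let a binary action have logit $R\theta$. As $R\to\infty$, the action reveals the sign of $\theta$. Yet inserting it moves the minimizer of the penalized loss by at most $2\log R/R$.

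The gradient norm at the old minimizer errs in the other direction, since it equals $R/2$. If the environment presents the decision with probability $R^{-1/2}$, the expected gradient norm diverges while the information vanishes. The posterior mean behaves correctly: when the decision occurs, it moves by about $\sqrt{2/\pi}$.

**(2) Informative trajectories with no displacement.** Two sharp decisions can confine $\theta$ to a thin slab centred at the current mean. Any guarantee must therefore show that such outcomes are rare.

This is delicate in high dimension. Let $\mu=N(0,I_d)$. For unit vectors $u$, put
$$f_u(\theta)=\frac{\mathbf 1\{|u\cdot\theta|\le\varepsilon\}}{\mu(|\theta_1|\le\varepsilon)}.$$
Each $f_u$ is log-concave. Reweighting $\mu$ by it gives at least $\log(1/\varepsilon)$ nats and no displacement. As $d\to\infty$, the average of $f_u(\theta)$ over $u$ tends to $1$ in $\mu$-probability.

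These functions thus nearly form a counterexample. Their normalization fails substantially only where $\mu$ has almost no mass, for instance near the origin. A proof has to use that region.

## 3 Method

Sec. 3.1 defines the score, Sec. 3.2 states the equivalence, and Sec. 3.3 applies it to acquisition. Throughout, $c,C>0$ are universal constants, $\|z\|_{M^{-1}}^2=z^\top M^{-1}z$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 3.1 Definition of Posterior Pseudo-Influence

Let $\mu$ have a log-concave density on a convex set $\Theta\subseteq\mathbb R^d$, with mean $m_\mu$ and covariance $\Sigma_\mu$. A **log-concave experiment** is a family of laws $(P_\theta)_{\theta\in\Theta}$ with jointly measurable densities $f_y(\theta)$, such that each function $\theta\mapsto f_y(\theta)$ is log-concave. Write $\bar P=\int P_\theta\,d\mu$ for the predictive law and $\mu_y\propto f_y\mu$ for the posterior.

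**Definition 3.1.** With $Y\sim\bar P$ and $\theta\sim\mu$, set
$$
\begin{aligned}
\mathcal I&=\mathbb E\min\{1,\|m_{\mu_Y}-m_\mu\|^2_{\Sigma_\mu^{-1}}\} &&\text{(pseudo-influence)},\\
\mathcal E&=\mathbb E\,H^2(P_\theta,\bar P) &&\text{(imitation error)},\\
\mathcal K&=\mathbb E\min\{1,\mathrm{KL}(\mu_Y\|\mu)\} &&\text{(clipped information gain)}.
\end{aligned}
$$

**The agentic case.** An LM head on frozen features chooses a token $a$ from a finite vocabulary, after history $s$, with probability
$$\pi_\theta(a\mid s)\propto\pi_{\rm ref}(a\mid s)\,e^{\theta\cdot\phi(s,a)}.$$
The environment may be random and history-dependent, but its responses depend on $\theta$ only through the actions. The likelihood of a trajectory is then log-concave in $\theta$, so each task $x$ defines a log-concave experiment $P_{\theta,x}$.

Suppose the expert's parameter is drawn from a log-concave prior. Let $\mu$ be its posterior given the labeled set, which is again log-concave. The law $\bar P_x$ describes the agent that draws one checkpoint from $\mu$ per episode. Thus $\mathcal I(x)$ measures how far this agent's own rollout would move the posterior mean if it were inserted as a label.

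### 3.2 The Equivalence Theorem

**Theorem 3.2.** *There is a universal constant $C$ such that, in every dimension, for every log-concave $\mu$ and every log-concave experiment,*
$$\frac1C\,\mathcal I\;\le\;\mathcal E\;\le\;2\mathcal K\;\le\;C\,\mathcal I. \tag{1}$$

The last inequality is the main one. It says that first moments alone detect whether the posterior changes.

The proof evaluates the normalization of the likelihoods under two measures other than $\mu$. A point mass at $m_\mu$ handles posteriors that remain wide in all directions. For thin posteriors we use a shrunken average of a random number of draws from $\mu$. Every thin, nearly centred outcome is much more likely under this second measure than under $\mu$, so such outcomes must be rare.

#### 3.2.1 Downstream guarantee

A verifier is a function $\ell$ from trajectories to $[0,1]$, where $1$ means failure. Write $P\ell$ for its mean under $P$.

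**Corollary 3.3.** *For every task,*
$$\mathbb E_{\theta\sim\mu}\sup_\ell\Big(\sqrt{\bar P\ell}-\sqrt{P_\theta\ell}\Big)^2\le C\,\mathcal I.$$
*Conversely, every trajectory law $Q$ chosen from the labeled data has $\mathbb E_{\theta\sim\mu} H^2(P_\theta,Q)\ge c\,\mathcal I$.*

In particular, the agent's expected failure rate is at most twice the expert's plus $C\mathcal I$. This holds even if the verifier depends on the unknown expert.

#### 3.2.2 Efficient approximation

Independent rollouts on a batch $S$ of tasks form a single log-concave experiment, so its joint pseudo-influence $\mathcal I(S)$ is defined. Draw $\theta,\theta'\sim\mu$ independently and roll out $\pi_\theta$ on $S$. Let
$$\Lambda=\sum_i\log\frac{\pi_{\theta'}(a_i\mid s_i)}{\pi_\theta(a_i\mid s_i)},\qquad \mathcal C(S)=\mathbb E\,(1-e^{\Lambda/2})_+^2,$$
where the sum runs over all generated tokens.

**Corollary 3.4.** *For every batch, $c\,\mathcal C(S)\le\mathcal I(S)\le C\,\mathcal C(S)$. The function $\mathcal C$ is monotone and submodular. Hence greedy maximization of $\mathcal C$ finds a batch whose joint pseudo-influence is within a universal factor of the best batch of the same size.*

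Each sample of $\mathcal C$ lies in $[0,1]$ and costs one rollout and one scoring pass per task. Environment probabilities cancel. Tokens on which the two checkpoints agree contribute zero, so they cannot dilute the score.

### 3.3 Active Learning with Pseudo-Influence

**Algorithm 1.** Fix a finite pool $\mathcal X$, and use either $\mathcal I$ or $\mathcal C$ as the score.

1. For $t=0,\dots,T-1$, compute the scores $s_t(x)$ under the current posterior $\mu_t$. Annotate a maximizer $x_t$ and update the posterior. Tasks may be selected more than once.
2. Return $\mu_{\hat t}$, where $\hat t$ minimizes $s_t(x_t)$.

**Theorem 3.5.** *Suppose the expert's parameter has prior $N(\theta_0,I_d)$, the features satisfy $\|\phi\|\le R$, and each trajectory has at most $L$ generated tokens. Let $\mathcal E_t(x)$ be the imitation error on $x$ under $\mu_t$. Then*
$$\mathbb E\max_{x\in\mathcal X}\mathcal E_{\hat t}(x)\le \frac{Cd}{T}\log\Big(1+\frac{TLR^2}{d}\Big).$$
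*An additive error of $\varepsilon$ in the scores increases the bound by at most $C\varepsilon$.*

The bound does not depend on the size of the pool. Random selection admits no such bound: if only one task depends on $\theta$, then $|\mathcal X|/2$ uniform draws miss it with probability at least $1/2$.

### 3.4 Discussion

**Convex partitions.** Partition a convex body with centroid $0$ and identity covariance into convex cells. Let the cells have volume fractions $p_j$ and centroids $m_j$. Applied to their indicators, Theorem 3.2 gives
$$c\,(1-\max_jp_j)\le\sum_jp_j\min\{1,\|m_j\|^2\}\le C\,(1-\max_jp_j). \tag{2}$$
Unless one cell is almost the whole body, a constant fraction of the volume lies in cells whose centroids are a constant distance from the centre. Neither the dimension nor the number of cells matters.

**More than one nat.** Clipping can be undone token by token. Let $\mathcal I_i$ be the pseudo-influence of the $i$-th generated token, under the posterior given the preceding transcript. For a vocabulary of size $V$ and any $0<\varepsilon\le1/e$, the full mutual information satisfies
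$$c\sum_i\mathbb E\,\mathcal I_i\;\le\; I(\theta;Y)\;\le\;\log(1/\varepsilon)\Big(C\sum_i\mathbb E\,\mathcal I_i+LV\varepsilon\Big). \tag{3}$$

## 4 Necessity of the Assumptions

Each of the following examples is one-dimensional.

**Log-concave likelihoods.** For $\theta\sim N(0,1)$ and $Y=\mathbf 1\{|\theta|>1\}$, we have $\mathcal I=0<\mathcal K$.

**A log-concave prior.** For $\mu=(1-\varepsilon)N(0,1)+\varepsilon N(0,\varepsilon^{-2})$ and $Y=\operatorname{sign}\theta$, we have $\mathcal I\le4\varepsilon$ and $\mathcal K=\log2$.

**The covariance metric.** For $\theta\sim N(0,\sigma^2)$, the sign carries one bit but moves the mean by less than $\sigma$.

**Sampled checkpoints.** Take $\theta\sim N(0,1)$ and three actions with logits $R(\theta-1)$, $0$ and $-R(\theta+1)$. As $R\to\infty$, the mean model $\theta=0$ almost always chooses the middle action, which causes no displacement. Yet $\mathcal K$ stays bounded below.

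**Clipping.** For $\theta$ uniform on $[0,1)$ and $Y=\lfloor n\theta\rfloor$, the information is $\log n$, while the unclipped influence is at most $1$. For $\theta$ standard exponential and $Y=\mathbf 1\{\theta>s\}$, the information is at most $(s+1)e^{-s}$, while the unclipped influence is at least $s^2e^{-s}$.

## 5 Conclusion

For log-concave models, the displacement that an agent's own rollout would cause is a constant-factor measure of its remaining imitation error. Training impact, clipped information and sequence-level disagreement between checkpoints are therefore equivalent task values up to constants. Applied to a whole batch, the same quantity also accounts for redundancy.

## Limitations

The results concern posterior means in a well-specified model, with errors averaged over the posterior. They do not establish a utility guarantee for the gradient-descent estimator of Anonymous (2027), or for training all layers of a network. The checkpoints in Corollary 3.4 must be posterior samples. The universal constants are not optimized and are large.

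## A Detailed Related Works

### A.1 Active learning

Measuring displacement in a covariance metric goes back to Cook (1977). Expected model change was developed as an acquisition rule by Settles et al. (2008) and, among others, Miller & Bertozzi (2021). Information gain underlies the criterion of Houlsby et al. (2011), and $\mathcal C$ is a trajectory version of query by committee (Freund et al., 1997).

Kirsch & Gal (2022) connect gradient and information criteria through Gaussian approximations. Theorem 3.2 gives a two-sided comparison without such an approximation. Foster et al. (2024) use trajectory-level Hellinger distance to obtain horizon-free guarantees for passive imitation, averaged over a task distribution.

### A.2 Information and moments

The entropy of a log-concave law is within $O(d)$ of that of the Gaussian with the same covariance (Bobkov & Madiman, 2011; Klartag & Lehec, 2025). This additive error is too large to value a single task. Other bounds on information gain involve Fisher information (Aras et al., 2019; Doumbouya et al., 2026), which diverges for the sharp decisions of Sec. 2. We know of no earlier dimension-free upper bound on clipped information by mean displacement for general log-concave priors and likelihoods.

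### A.3 Proof techniques

We use the recently proved Kannan–Lovász–Simonovits (KLS) conjecture as a black box. Lemma B.4 is a weak transport inequality in the sense of Gozlan et al. (2017), restricted to laws with bounded second moments. The passage to many copies in Lemma B.5 follows an idea of Gozlan (2009). Lemma B.6 combines the triangular couplings of Knothe (1957) with the displacement convexity of McCann (1997). Regular convex-order minorants of log-concave laws also appear in arXiv:2612.43060, whose results we do not use.

## B Proofs

### B.1 Conventions and cited facts

Unnumbered constants may change between lines. We write $h$ for differential entropy. We use $\mathrm{TV}\le H$, $H^2\le\min\{2,\mathrm{KL}\}$, and Pinsker's inequality. Marginals, independent sums and restrictions to convex sets preserve log-concavity.

**(F1) Halfspaces.** A real log-concave variable with mean $0$ and variance $1$ has density at most $1$, and is nonnegative with probability at least $1/e$ (Lovász & Vempala, 2007).

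Consequently, let $\rho$ be log-concave with mean $m$ and covariance $\Sigma$, and let $\|x-m\|_{\Sigma^{-1}}\le1/4$. Every halfspace containing $x$ has mass at least $1/e-1/4>0.1$. By separation, every convex set of $\rho$-measure at least $0.9$ contains $x$.

**(F2) KLS.** A log-concave law with covariance at most $I$ satisfies $\operatorname{Var}g\le C\,\mathbb E\|\nabla g\|^2$ for Lipschitz $g$ (Bizeul et al., 2026, Theorem 1.1; see also Balasubramanian & Kasiviswanathan, 2026). Hence
$$\log\mathbb Ee^{s(g-\mathbb Eg)}\le Cs^2$$
for $1$-Lipschitz $g$ and $|s|\le c$ (Bobkov & Ledoux, 1997).

**(F3) Slicing.** A log-concave law on $\mathbb R^k$ with covariance at least $I/2$ has entropy at least $-Ck$ (Klartag & Lehec, 2025, in the entropy form of Bobkov & Madiman, 2011).

**(F4) Small tilts.** Let $\mu$ be log-concave with mean $0$ and covariance $I$. For $\|b\|\le c$, there is $\xi$ with $\|\xi\|\le C\|b\|$ such that $\mu^b=e^{\xi\cdot\theta-\kappa(\xi)}\mu$ is a probability measure with mean $b$. Its covariance lies between $I/2$ and $2I$, and $0\le\kappa(\xi)\le C\|b\|^2$.

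Indeed, linear functionals of $\mu$ have uniformly exponential tails. For small $\xi$, the density of the tilt is therefore within $C\|\xi\|$ of $1$ in $L^2(\mu)$. Cauchy–Schwarz gives $I/2\preceq\nabla^2\kappa\preceq2I$ on a ball of universal radius. Minimizing $\kappa(\xi)-\xi\cdot b$ over this ball gives the claim.

**(F5) Density at deep points.** Let $Z\in\mathbb R^k$ have log-concave density $p$. Suppose $\mathbb E\|Z-x\|^2\le ks^2$ and every halfspace containing $x$ has probability at least $0.1$. Then $p(x)\ge(c/s)^k$.

To see this, note that $\sup p\ge e^{-h(Z)}\ge(c/s)^k$. Also $\mathbb E\log(\sup p/p(Z))\le k$ (Bobkov & Madiman, 2011). By Markov's inequality, the convex set $\{p\ge e^{-20k}\sup p\}$ has probability at least $0.95$. It must therefore contain $x$.

**Normalization.** The quantities in Theorem 3.2 are affinely invariant. In its proof we assume that $\mu$ has mean $0$ and covariance $I$. Extend $f_y$ by zero outside $\Theta$, and put $r_y=f_y/\int f_y\,d\mu$. Since the likelihoods integrate over $y$ to at most one at every $\theta$,
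$$\mathbb E_{Y\sim\bar P}\int r_Y\,d\nu\le1\qquad\text{for every probability measure }\nu. \tag{4}$$

A **reweighting** is a log-concave function $r\ge0$ with $\int r\,d\mu=1$. For a reweighting, write $\rho=r\mu$. Let $m$ and $\Sigma$ be the mean and covariance of $\rho$, and let $K=\mathrm{KL}(\rho\|\mu)$ and $H=H(\rho,\mu)$. Jensen's inequality gives
$$K=\mathbb E_\rho\log r\le\log r(m)<\infty. \tag{5}$$

### B.2 Wide posteriors

**Lemma B.1.** *Every reweighting satisfies $\min\{1,\|m\|^2\}\le CH^2$.*

*Proof.* We may assume $H\le1/12$ and $m\ne0$. Let $u=m/\|m\|$. Then $\rho(|u\cdot\theta|\le2)\ge3/4-H\ge2/3$. By the density bound in (F1), the standard deviation of $u\cdot\theta$ under $\rho$ is at most $6$. Chebyshev's inequality then bounds its mean, so $\mathbb E_\rho(u\cdot\theta)^2\le C$. By Cauchy–Schwarz,
$$\|m\|=\int(u\cdot\theta)(\sqrt r-1)(\sqrt r+1)\,d\mu\le H\sqrt{2+2\mathbb E_\rho(u\cdot\theta)^2}.\qquad\square$$

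**Lemma B.2.** *Every reweighting satisfies the following.*

*(a) If $\|x-m\|_{\Sigma^{-1}}\le1/4$, then $\log r(x)\ge-8\sqrt K$.*

*(b) If $\varepsilon=\|m\|_{\Sigma^{-1}}\le1/16$, then $\log r(0)\ge K/2-1024\varepsilon^2$.*

*Proof.* (a) Assume $r(x)<1$. The convex set $\{r>r(x)\}$ does not contain $x$. By (F1), its complement $B$ has $\rho(B)>0.1$. In particular $r(x)>0$, and $\mu(B)\ge\rho(B)/r(x)$. Thus
$$\sqrt{K/2}\ge\mu(B)-\rho(B)\ge0.1\,(1/r(x)-1)\ge0.1\log(1/r(x)).$$

(b) If $m=0$, use (5). Otherwise put $x=m-m/(4\varepsilon)$, so that $0=(1-4\varepsilon)m+4\varepsilon x$. Concavity, (5) and part (a) give
$$\log r(0)\ge\tfrac34K-32\varepsilon\sqrt K\ge\tfrac12K-1024\varepsilon^2.\qquad\square$$

**Lemma B.3.** *There is a universal $C_0$ with the following property. Suppose a random vector $Z$ satisfies $\mathbb Eg(Z)\le\mathbb E_\mu g$ for all convex Lipschitz $g$. Then every reweighting satisfies*
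$$\mathbb E\,r(Z/2)\ge1-C_0K.$$

*Proof.* Since $r\ge0$, we may assume that $K$ is below a small universal constant.

Suppose $u\cdot\theta$ has standard deviation $\sigma$ under $\rho$, for a unit vector $u$. The slab $\{|u\cdot(\theta-m)|\le2\sigma\}$ shows that $\mathrm{TV}(\rho,\mu)\ge3/4-4\sigma$. Hence $\Sigma\succeq I/64$. Lemma B.1 gives $\|m\|^2\le CK$. By Lemma B.2, the concave function $\psi=\min\{\log r,1\}$ therefore satisfies
$$\psi(0)\ge-CK,\qquad \psi(x)\ge-1\quad\text{for }\|x\|\le1/64.$$

Define $\varphi(z)=\sup_w[\psi(w)-192\|z-w\|]$. This function is finite, concave and $192$-Lipschitz, and $\varphi\ge\psi$. We claim that
$$r(z/2)\ge1+\varphi(z)/2-CK. \tag{6}$$
Fix $w$. If $\|z-w\|\ge1/64$, then $1+\frac12(\psi(w)-192\|z-w\|)\le0\le r(z/2)$. Otherwise put $s=32\|z-w\|<1/2$, and write
$$z/2=w/2+sx+(1/2-s)\cdot0\qquad\text{with }\|x\|\le1/64.$$
Concavity gives $r(z/2)\ge1+\psi(z/2)\ge1+\psi(w)/2-s-CK$. Taking the supremum over $w$ proves (6).

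Since $\mathbb E\varphi(Z)\ge\mathbb E_\mu\varphi$, it remains to show that $\mathbb E_\mu\varphi\ge-CK$. Put $\chi=(-1-\varphi)_+$. Pointwise,
$$\varphi+\chi\ge\max\{\psi,-1\}\ge r-1-C(\sqrt r-1)^2.$$
The right side has $\mu$-mean $-CH^2\ge-CK$.

The function $\chi$ is $192$-Lipschitz and vanishes outside $B=\{r<1/e\}$, where $\mu(B)\le CH^2\le1/2$. Hence $(\mathbb E_\mu\chi)^2\le\mu(B)\,\mathbb E_\mu\chi^2$. By (F2), $\mathbb E_\mu\chi^2\le2\operatorname{Var}_\mu\chi\le C\mu(B)$. Therefore $\mathbb E_\mu\chi\le C\mu(B)\le CK$. $\square$

### B.3 Three transport lemmas

A log-concave law need not have Gaussian concentration. The next lemma recovers one side of it, for convex functions and against laws with bounded second moments.

**Lemma B.4.** *Let $\alpha$ be log-concave and $\omega$ arbitrary, both with second-moment matrix at most $I$. If $\Psi\ge0$ is convex and $1$-Lipschitz, then*
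$$\mathbb E_\alpha\Psi-\mathbb E_\omega\Psi\le C\sqrt{\mathrm{KL}(\omega\|\alpha)}.$$

*Proof.* For $\lambda\ge0$ and $Q\succeq0$, define
$$J(\lambda,Q)=-\log\int e^{-\lambda\Psi(x)-x^\top Qx}\,d\alpha-2\operatorname{tr}Q,\qquad\Phi(\lambda)=\sup_{Q\succeq0}J(\lambda,Q).$$
We have $J(\lambda,0)\ge0$, and Jensen's inequality gives $J(\lambda,Q)\le\lambda\mathbb E_\alpha\Psi-\operatorname{tr}Q$. The supremum is therefore attained at some $Q_\lambda$ with $\operatorname{tr}Q_\lambda\le\lambda\mathbb E_\alpha\Psi$. It follows that $\Phi$ is continuous, $Q_0=0$ and $\Phi(0)=0$.

The law $\alpha_\lambda\propto e^{-\lambda\Psi-x^\top Q_\lambda x}\alpha$ is log-concave. For each unit vector $u$, the one-sided derivative of $J(\lambda,\cdot)$ at $Q_\lambda$ in direction $uu^\top$ is nonpositive. This says that $\mathbb E_{\alpha_\lambda}(u\cdot x)^2\le2$.

Thus (F2) applies to $\alpha_\lambda$ uniformly in $\lambda$. For $|s|\le c$ with $\lambda+s\ge0$,
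$$\Phi(\lambda+s)\ge J(\lambda+s,Q_\lambda)=\Phi(\lambda)-\log\mathbb E_{\alpha_\lambda}e^{-s\Psi}\ge\Phi(\lambda)+s\,\mathbb E_{\alpha_\lambda}\Psi-Cs^2.$$
The continuous function $\Phi(\lambda)+C\lambda^2$ has a local supporting line at every point, so it is convex. Its supporting line at $0$ gives
$$\Phi(\lambda)\ge\lambda\mathbb E_\alpha\Psi-C\lambda^2\qquad\text{for all }\lambda\ge0.$$

On the other hand, $\mathbb E_\omega[x^\top Qx]\le\operatorname{tr}Q$. The Gibbs variational principle therefore gives $\Phi(\lambda)\le\mathrm{KL}(\omega\|\alpha)+\lambda\mathbb E_\omega\Psi$. Combine the two bounds and optimize over $\lambda$. $\square$

For a law $\omega$, let $A_N(\omega)$ be the average of $N$ independent draws from $\omega$, minus its mean.

**Lemma B.5.** *Let $\alpha$ be log-concave and $\omega$ arbitrary, both with covariance at most $M\succ0$. If $\Psi\ge0$ is convex and $1$-Lipschitz for $\|\cdot\|_{M^{-1}}$, then*
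$$\mathbb E\Psi(A_N(\alpha))\le\mathbb E\Psi(A_N(\omega))+C\sqrt{\mathrm{KL}(\omega\|\alpha)/N}.$$

*Proof.* By a linear change of variables, assume $M=I$. On the subspace $\mathcal H_n=\{x\in(\mathbb R^d)^n:\sum_jx_j=0\}$, define
$$U(x)=\mathbb E\,\Psi\Big(\frac{x_{j_1}+\dots+x_{j_N}}N\Big),$$
where the indices are independent and uniform on $\{1,\dots,n\}$. The function $U$ is nonnegative and convex.

For $x,x'\in\mathcal H_n$, the vectors $(x-x')_{j_i}$ are independent and centred. Their average has mean square $\|x-x'\|^2/(nN)$. Hence $U$ is $(nN)^{-1/2}$-Lipschitz.

Project $\alpha^{\otimes n}$ and $\omega^{\otimes n}$ orthogonally onto $\mathcal H_n$, which subtracts the sample mean. Both images are centred and have covariance at most $I$. The first is log-concave, and the relative entropy of the second with respect to the first is at most $n\,\mathrm{KL}(\omega\|\alpha)$. By Lemma B.4, the mean of $U$ under the first exceeds its mean under the second by at most $C\sqrt{\mathrm{KL}(\omega\|\alpha)/N}$.

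Now let $n\to\infty$. The sample means converge in $L^1$, and the probability of a repeated index tends to zero. The two means of $U$ thus converge to $\mathbb E\Psi(A_N(\alpha))$ and $\mathbb E\Psi(A_N(\omega))$. $\square$

The last lemma removes the part of the relative entropy that comes from thin directions. The subscript $E$ denotes projection onto a subspace $E$.

**Lemma B.6.** *Let $\alpha$ and $\rho$ have log-concave densities, with $\mathrm{KL}(\rho\|\alpha)<\infty$. Let $E$ have dimension $k\ge1$. There is a coupling $(X,X')$ of $\alpha$ and $\rho$ for which the law $\omega$ of $(X+X')/2$ satisfies*
$$\mathrm{KL}(\omega\|\alpha)\le\tfrac12\big[\mathrm{KL}(\rho\|\alpha)-h(\alpha_E)+h(\rho_E)\big]+k\log2.$$

*Proof.* Draw $X_E$ and $X'_E$ independently. Given them, couple the two conditional laws on $E^\perp$ optimally for quadratic cost.

By independence, the $E$-component of the midpoint has entropy at least $h(\alpha_E)-k\log2$. Given $(X_E,X_E')$, its other component has entropy at least the average of the two conditional entropies. This holds because entropy is concave along optimal transport (McCann, 1997). The chain rule, and the fact that conditioning reduces entropy, give
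$$h(\omega)\ge h(\alpha_E)-k\log2+\tfrac12[h(\alpha)-h(\alpha_E)]+\tfrac12[h(\rho)-h(\rho_E)].$$
Write $\alpha=e^{-V}dx$. Convexity gives $\mathbb E_\omega V\le\frac12(\mathbb E_\alpha V+\mathbb E_\rho V)$. Substitute both bounds into $\mathrm{KL}(\omega\|\alpha)=\mathbb E_\omega V-h(\omega)$. $\square$

### B.4 Thin posteriors

**Proposition B.7.** *There are universal constants $c_1\le1/400$, $c_2\le1$, $C_1$ and $\tau_0$ such that the following holds. For $0<\tau\le\tau_0$, put $t=c_1\tau$, $\delta=c_2t$, and*
$$\nu=\sum_{N\ge1}\frac{\operatorname{Law}(tA_N(\mu))}{N(N+1)}.$$
*If a reweighting has $\|m\|\le\delta$ and $\Sigma$ has an eigenvalue below $\tau^2$, then*
$$\int r\,d\nu\ge(C_1\tau)^{-1/4}.$$

*Proof.* We choose $c_1$ and $c_2$ in Step 4, and choose $\tau_0\le1$ last.

Let $\sigma_1^2,\dots,\sigma_k^2$ be the eigenvalues of $\Sigma$ below $\tau^2$. Let $E$ be the span of their eigenvectors, and let $F=E^\perp$. Define
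$$W=K+\sum_{i=1}^k\log(\sigma_i/\tau).$$

**Step 1: thickening.** Let $\mu^b$ be any tilt from (F4). We have
$$\mathrm{KL}(\rho\|\mu^b)=K-\xi\cdot m+\kappa(\xi)\le K+C.$$
By (F3), $h(\mu^b_E)\ge-Ck$. Since Gaussians maximize entropy, $h(\rho_E)\le\sum_i\log(\sqrt{2\pi e}\,\sigma_i)$. Lemma B.6 therefore gives a midpoint law $\omega$ of $\mu^b$ and $\rho$ with
$$0\le2\,\mathrm{KL}(\omega\|\mu^b)\le W-k\log\frac1{C_1\tau}, \tag{7}$$
for a universal $C_1$.

Put $N=\lceil W\rceil$. For small $\tau_0$, (7) gives $k\le N\le2W$ and $\mathrm{KL}(\omega\|\mu^b)\le N$. It also shows that $N/k$ exceeds any prescribed universal constant once $\tau_0$ is small enough.

**Step 2: a region of high likelihood.** The point $m$ is interior to $\{r>0\}$. Taking a supergradient $v$ of $\log r$ there, write
$$\log r(m+z)=\log r(m)+v\cdot z-g(z),$$
where $g$ is convex, takes values in $[0,\infty]$, and has $g(0)=0$. Put $a=\mathbb E_\rho\, g(\theta-m)=\log r(m)-K$.

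By Markov's inequality, the convex set $B=\{g\le10a\}$ contains $\theta-m$ with $\rho$-probability at least $0.9$. Let $q(z)=\inf\{s>0:z\in sB\}$ be its gauge. The function $q$ is sublinear, and
$$q(z)\le4\|z\|_{\Sigma^{-1}},\qquad\mathbb E_\rho\, q(\theta-m)\le C. \tag{8}$$
The first bound is (F1). For the second, $q(\theta-m)\le1$ with probability at least $0.9$, and its variance is bounded by (F2).

If $q(z)<1/10$, then $10z\in B$, so $g(z)\le a$. Hence
$$r(m+z)\ge e^K\quad\text{whenever } q(z)<1/10\text{ and }v\cdot z\ge0. \tag{9}$$

**Step 3: averages have small gauge.** Put $\Psi(z)=q(z_F)$ and $M=2I+\Sigma$. The covariances of $\mu^b$ and $\omega$ are at most $M$. By (8), $\Psi$ is $(C/\tau)$-Lipschitz for $\|\cdot\|_{M^{-1}}$.

We can realize $A_N(\omega)$ as the midpoint of $A_N(\mu^b)$ and $A_N(\rho)$. Lemma B.5 and convexity give
$$\mathbb E\Psi(A_N(\mu^b))\le\tfrac12\mathbb E\Psi(A_N(\mu^b))+\tfrac12\mathbb E\Psi(A_N(\rho))+C/\tau.$$
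Also $\Psi(z)\le q(z)+4\|z_E\|_{\Sigma^{-1}}$. By (8) and convexity, $\mathbb E\Psi(A_N(\rho))\le C+4\sqrt{k/N}\le C$. Thus, for a universal $C_2\ge1$ and every tilt in (F4),
$$\mathbb E\Psi(A_N(\mu^b))\le C_2/\tau. \tag{10}$$

**Step 4: the probability of the region.** Set $c_1=1/(400C_2)$, so that $4\delta/\tau\le1/40$. Define
$$D=\{x\in E:\|x\|_{\Sigma^{-1}}\le\delta/\tau,\ v\cdot x\ge0\},\qquad G=\{z\in F:q(z)\le1/20,\ v\cdot z\ge0\}.$$
By (8) and (9), $r\ge e^K$ on $m+D+G$. Every $x\in D$ has $\|x\|\le\delta$. Since the unit ball of $\mathbb R^k$ has volume at least $(2/\sqrt k)^k$,
$$\operatorname{vol}_k(D)\ge(\delta/\sqrt k)^k\,e^{W-K}. \tag{11}$$

Let $p$ be the density of $tA_N(\mu)$, and put $j(x)=\int_Gp(m+x+z)\,dz$. If $F=\{0\}$, read this as $j(x)=p(m+x)$. We bound $j$ from below at each point of $D$.

Fix $x\in D$. Let $u=v_F/\|v_F\|$, with $u=0$ if $v_F=0$. Put $b=(m+x+\delta u)/t$. Then $\|b\|\le3c_2$, so (F4) applies when $c_2$ is small, and $\|\xi\|\le Cc_2$. Write $A=A_N(\mu^b)$ and
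$$X=t(b+A)=m+x+\delta u+tA.$$
The density of $X$ at $w$ is $p(w)\exp(N\xi\cdot w/t-N\kappa(\xi))$.

Consider the event
$$\Omega=\{t\Psi(A)\le1/40,\quad u\cdot A\ge-c_2,\quad\xi\cdot A\le c_2\|\xi\|\},$$
which restricts $X$ to a convex set. By (10) and Markov's inequality, the first condition fails with probability at most $0.1$. By Chebyshev's inequality, each of the others fails with probability at most $2/(Nc_2^2)$. So $\Pr(\Omega)\ge0.8$ for small $\tau_0$.

Two facts hold on $\Omega$.

- The vector $(X-m)_F=\delta u+tA_F$ lies in $G$. Its gauge is at most $4\delta/\tau+1/40\le1/20$, and its inner product with $v$ is $\|v_F\|(\delta+t\,u\cdot A)\ge0$.
- We have $\xi\cdot X/t\le4c_2\|\xi\|\le Cc_2^2$. Fix $c_2$ so that this is at most $1/4$. Since $\kappa\ge0$, the density of $X$ is at most $e^{N/4}p$ on the convex set defining $\Omega$.

The vector $(X-m)_E=x+tA_E$ is log-concave with mean $x$. Conditionally on $\Omega$, it is still log-concave. Every halfspace containing $x$ has conditional probability at least $1/e-0.2>0.1$. Its conditional mean squared distance from $x$ is at most $3kt^2/N$. By (F5), its conditional density at $x$ is at least $(c\sqrt N/t)^k$. The two facts above now give
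$$j(x)\ge e^{-N/4}(c\sqrt N/t)^k.$$

Integrate over $D$, using (11) and $r\ge e^K$ on $m+D+G$:
$$\mathbb E\,r(tA_N(\mu))\ge e^{W-N/4}\big(c\,c_2\sqrt{N/k}\big)^k\ge e^{W/2}.$$
The last inequality holds for small $\tau_0$, by Step 1. Decreasing $\tau_0$ once more and using (7),
$$\int r\,d\nu\ge\frac{e^{W/2}}{N(N+1)}\ge e^{W/4}\ge(C_1\tau)^{-1/4}.\qquad\square$$

### B.5 Proof of Theorem 3.2

Let $p_y=\int f_y\,d\mu$. Both $\mathcal E$ and $\mathbb EH^2(\mu_Y,\mu)$ equal $\iint(\sqrt{f_y(\theta)}-\sqrt{p_y})^2\,d\mu\,dy$. The first inequality in (1) therefore follows from Lemma B.1. The second follows from $H^2\le\min\{2,\mathrm{KL}\}$.

For the third, fix a universal $\tau\le\tau_0$ with $(C_1\tau)^{-1/4}\ge2C_0+2$. Take $t$, $\delta$ and $\nu$ from Proposition B.7. Write $m_y,\Sigma_y,K_y$ for the quantities attached to $r_y$. Split the outcomes into three classes:

- $\mathsf M$ (moving), where $\|m_y\|>\delta$;
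- $\mathsf T$ (thin), where $\|m_y\|\le\delta$ and $\Sigma_y$ has an eigenvalue below $\tau^2$;
- $\mathsf W$ (wide), consisting of all other outcomes.

Markov's inequality gives $\Pr(\mathsf M)\le\mathcal I/\delta^2\le C\mathcal I$.

On $\mathsf W$ we have $\|m_y\|_{\Sigma_y^{-1}}\le\|m_y\|/\tau\le1/16$. Lemma B.2(b) and the inequality $e^s\ge1+s$ give
$$r_y(0)\ge1+K_y/2-C\min\{1,\|m_y\|^2\}.$$
Apply (4) to the point mass at $0$, keeping only the outcomes in $\mathsf W$. This yields
$$\mathbb E[K_Y;\mathsf W]\le2\Pr(\mathsf T)+C\mathcal I. \tag{12}$$

Next, $\nu$ is the law of $Z/2$, where $Z=2tA_N(\mu)$ and $N$ is random. Since $2t\le1$ and $\mu$ is centred, Jensen's inequality shows that $Z$ satisfies the hypothesis of Lemma B.3. Apply (4) to $\nu$, using Lemma B.3 on $\mathsf W$ and Proposition B.7 on $\mathsf T$:
$$(2C_0+2)\Pr(\mathsf T)+\Pr(\mathsf W)-C_0\,\mathbb E[K_Y;\mathsf W]\le1.$$
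Substitute (12) and $1-\Pr(\mathsf W)=\Pr(\mathsf T)+\Pr(\mathsf M)$. The result is $\Pr(\mathsf T)\le C\mathcal I$. Using (12) again,
$$\mathcal K\le\Pr(\mathsf M)+\Pr(\mathsf T)+\mathbb E[K_Y;\mathsf W]\le C\mathcal I.\qquad\square$$

### B.6 Proofs of the consequences

Let $\theta,\theta'\sim\mu$ be independent. Convexity of $H^2$ and the triangle inequality give, for every law $Q$,
$$\mathcal E\le\mathbb EH^2(P_\theta,P_{\theta'})\le4\,\mathbb EH^2(P_\theta,Q). \tag{13}$$

**Corollary 3.3.** The triangle inequality in $L^2$ gives $|\sqrt{P\ell}-\sqrt{Q\ell}|\le H(P,Q)$ for $0\le\ell\le1$. Both claims now follow from (1) and (13). $\square$

**Corollary 3.4.** The likelihood ratio of the rollouts is $e^\Lambda$, because the environment factors cancel. By symmetry in $\theta$ and $\theta'$,
$$\mathcal C(S)=\mathbb E\int\Big(\sqrt{f_y(\theta)}-\sqrt{f_y(\theta')}\Big)_+^2dy=\tfrac12\,\mathbb EH^2(P_{\theta,S},P_{\theta',S}).$$
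By (13), this lies between $\mathcal E(S)/2$ and $2\mathcal E(S)$. Theorem 3.2 gives the comparison with $\mathcal I(S)$.

Hellinger affinities multiply over independent rollouts, so
$$\mathcal C(S)=\mathbb E\Big[1-\prod_{x\in S}\big(1-\tfrac12H^2(P_{\theta,x},P_{\theta',x})\big)\Big].$$
This is an average of monotone submodular functions. Greedy selection attains a $1-1/e$ fraction of its maximum (Nemhauser et al., 1978). $\square$

**Theorem 3.5.** Let $m_t,\Sigma_t$ be the mean and covariance of $\mu_t$. Let $\mathbb E_t$ denote expectation given the first $t$ annotations. Under this conditioning, the next true annotation has the same law as the pseudo-label. The law of total variance gives
$$\mathbb E_t\Sigma_{t+1}=\Sigma_t-\operatorname{Cov}_t(m_{t+1}).$$
By concavity of $\log\det$,
$$\log\det\Sigma_t-\mathbb E_t\log\det\Sigma_{t+1}\ge\mathbb E_t\|m_{t+1}-m_t\|^2_{\Sigma_t^{-1}}\ge c\,s_t(x_t).$$

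Each generated token adds a matrix of trace at most $R^2$ to the Hessian of the negative log-posterior. The Cramér–Rao inequality bounds $\Sigma_T^{-1}$ by the posterior mean of this Hessian. Hence $\operatorname{tr}\Sigma_T^{-1}\le d+TLR^2$. Summing over $t$ and applying the arithmetic–geometric mean inequality,
$$\sum_{t<T}\mathbb E\,s_t(x_t)\le Cd\log(1+TLR^2/d).$$

By Theorem 3.2 and Corollary 3.4,
$$\max_x\mathcal E_{\hat t}(x)\le C\max_xs_{\hat t}(x)\le\frac CT\sum_{t<T}s_t(x_t).$$
If the algorithm uses scores with additive error $\varepsilon$, the last inequality holds with an additional $C\varepsilon$. Taking expectations completes the proof. $\square$

**Equation (2).** Here $\mathcal K=\sum_jp_j\min\{1,\log(1/p_j)\}$. Since $p\log(1/p)\le1-p\le\log(1/p)$, this lies between $1-\max_jp_j$ and $2(1-\max_jp_j)$. Apply (1). $\square$

**Equation (3).** Given the history, environment responses carry no information about $\theta$. By the chain rule, $I(\theta;Y)$ is the sum of the expected information gains of the generated tokens. The lower bound follows by applying (1) to each token.

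A token with predictive probability $p$ has $K\le\log(1/p)$. If $p\ge\varepsilon$, then $K\le\log(1/\varepsilon)\min\{1,K\}$. The tokens with $p<\varepsilon$ contribute at most $V\varepsilon\log(1/\varepsilon)$ at each position. Applying (1) and summing over positions gives the upper bound. $\square$
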